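# How many log-cumulants determine a mixture of SAR amplitude laws?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of log-cumulants (MoLC) is a standard way to fit a single distribution to synthetic aperture radar (SAR) amplitudes, whereas high resolution images call for finite mixtures. In this paper we study how many log-cumulants a mixture requires. The components may be drawn in any combination from seven SAR families, including the generalized gamma distribution (GΓD) and the K-root and Fisher laws. We prove that almost every such mixture with $n$ parameters is determined by its first $n+1$ log-cumulants among all such mixtures with at most $n$ parameters. This follows from a general theorem on analytic scale families, whose hypotheses concern one component at a time. For $K\ge2$ GΓD components the resulting count $4K$ is exact, because $4K-1$ log-cumulants fail on an open set. If only an upper bound $K_0$ on the number of GΓD components is known, then $160K_0^5$ log-cumulants determine every mixture whose shape parameters avoid a finite, non-explicit set. No parameter bounds or separation are assumed. Finally, for independent samples from almost every mixture of the seven families, a penalized MoLC estimator using at least $n+1$ log-cumulants consistently recovers the number of components, their families and their parameters.

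**Keywords:** *Method of log-cumulants, finite mixtures, generalized gamma distribution, identifiability, consistency, model selection, synthetic aperture radar.*

## 1. INTRODUCTION

Supervised classification of SAR images starts from a probability density function (pdf) for the amplitudes of each thematic class. Since speckle acts multiplicatively, the usual pdfs have simple Mellin transforms, and they are fitted by equating the cumulants of the log-amplitude to their sample values [3]. For single pdfs the theory of this method is well developed [4]. At high resolution, however, a class contains several kinds of terrain. It is then modeled by a mixture of gamma laws [5], of GΓDs [1], or of components selected from a dictionary of families [2].

Krylov and Zerubia [1] supported the GΓD mixture model with two theorems: the whole pdf determines the mixture, and MoLC is consistent for one component. These results do not say whether the log-cumulants of the *mixture* determine it, or how many are needed. The algorithms of [1, 2] bypass the question by sampling component labels and applying MoLC to each part.

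For ordinary moments the question goes back to Pearson [6], who fitted five parameters by five moments and used a sixth to choose among the solutions. A generic mixture of $K$ Gaussians is determined up to finitely many possibilities by $3K-1$ moments [7], and uniquely by $3K+2$ [8]. The same counts hold for gamma and inverse Gaussian mixtures, and $3K$ has been conjectured to suffice [9]. Without genericity, finitely many moments suffice whenever the moments are polynomials in the parameters [10], and $4K-2$ suffice for Gaussians [11].

The algebraic methods of [7–10] do not apply to our problem, because log-cumulants involve polygamma functions. One can instead count the crossings of two pdfs by Wronskians [12, 13]. For GΓDs with unrestricted real powers, a direct application gives a bound of order $K^{O(K)}$.

In this paper we show that one spare log-cumulant is almost always enough, even when the families are transcendental, differ between components, and are not known in advance. The proof adapts the tangent hyperplane method of Terracini and of Chiantini and Ciliberto [14] to analytic families. A separate argument covers an overestimated number of GΓD components, which is the setting of [1]. It differentiates a relation of minimal support, in the manner of Ax [15], over a skew field of differential operators.

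Section 2 states the identifiability results and Section 3 derives a consistent estimator. Section 4 concludes. The proofs are in Appendices A–E.

## 2. LOG-CUMULANTS OF FINITE MIXTURES

Let $R>0$ be an amplitude and $Y=\ln R$. We write $\mu_j=\mathbb E Y^j$ for the log-moments and $k_j$ for the cumulants of $Y$. The first $d$ terms of either sequence determine the first $d$ terms of the other.

A *family* with $p$ parameters consists of the laws of $Y=t+Y_\beta$. Here $t\in\mathbb R$ fixes the scale of $R$, and $\beta$ ranges over a connected open subset of $\mathbb R^{p-1}$. All $\mu_j$ are assumed finite and real-analytic in $\theta=(t,\beta)$. We call the family *regular* if at some parameter value

(i) $(\mu_1,\dots,\mu_p)$ is a local coordinate system, and

(ii) $\mu_{p+1}$ has a nonsingular Hessian in these coordinates.

A *dictionary* is a finite set of families. A *model* is a list of $K$ of them, with repetitions allowed. A mixture in this model has positive weights $\alpha_i$ summing to one and component parameters $\theta_i$, so it has

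$$n=K-1+\sum_{i=1}^K p_i$$

parameters. "Almost every" refers to Lebesgue measure on these parameters.

**Theorem 1.** *Let every family of the dictionary be regular, and fix a model with $K$ components and $n$ parameters. Almost every mixture in this model has the following properties.*

*(a) The map from the parameters to $(k_1,\dots,k_n)$ has a nonsingular Jacobian at this mixture.*

*(b) Suppose a mixture from any model with at most $n$ parameters has the same $k_1,\dots,k_{n+1}$. Then it has $K$ components. After reordering, corresponding components have the same weight, the same number of parameters and the same $k_1,\dots,k_{n+1}$.*

The proof is in Appendix A. Condition (ii) cannot be omitted. The two-point laws form a family satisfying (i), but a mixture of two of them has four atoms, which can be paired in three ways.

Theorem 1 reduces the mixture problem to MoLC for single components. We apply it to the SAR dictionary of Table 1, where $\psi=\Gamma'/\Gamma$; see [2, 3, 19] for these laws. In particular the GΓD has the pdf

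$$\frac{\nu}{\sigma\Gamma(\kappa)}\Big(\frac r\sigma\Big)^{\kappa\nu-1}\exp\Big[-\Big(\frac r\sigma\Big)^\nu\Big],\qquad r>0,$$

with power $\nu>0$, shape $\kappa>0$ and scale $\sigma>0$.

**Table 1:** The SAR dictionary. In each family $t=k_1$ is free.

| Family | $p$ | $k_j$ for $j\ge2$ | Range |
|---|---|---|---|
| Lognormal | 2 | $h^2$ for $j=2$, otherwise $0$ | $h>0$ |
| Weibull | 2 | $h^j\psi^{(j-1)}(1)$ | $h>0$ |
| Nakagami | 2 | $2^{-j}\psi^{(j-1)}(L)$ | $L>0$ |
| Heavy-tailed Rayleigh | 2 | $[2^{-j}+(-h)^j-(-2)^{-j}]\,\psi^{(j-1)}(1)$ | $h>1/2$ |
| GΓD | 3 | $h^j\psi^{(j-1)}(\kappa)$, with $h=1/\nu$ | $h,\kappa>0$ |
| K-root | 3 | $2^{-j}[\psi^{(j-1)}(L)+\psi^{(j-1)}(M)]$ | $L,M>0$ |
| Fisher | 3 | $2^{-j}[\psi^{(j-1)}(L)+(-1)^j\psi^{(j-1)}(M)]$ | $L,M>0$ |

A *relabeling* permutes the components and may exchange $L$ and $M$ in a K-root component.

**Theorem 2.** *The seven families of Table 1 are regular. In any model on this dictionary with $n$ parameters, almost every mixture is, up to relabeling, the only mixture on the dictionary with at most $n$ parameters that has its first $n+1$ log-cumulants.*

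The proof is in Appendix B. Some restriction on the competing mixture is necessary. The identity

$$(L+M)\,\Gamma(L+z)\Gamma(M-z)=\Gamma(L+1+z)\Gamma(M-z)+\Gamma(L+z)\Gamma(M+1-z)$$

shows that every Fisher law is also a mixture of two Fisher laws.

For the model of [1] the count cannot be improved.

**Theorem 3.** *Almost every mixture of $K$ GΓDs is determined, among all mixtures of at most $K$ GΓDs, by its first $4K$ log-cumulants. For each $K\ge2$ there is a nonempty open set of mixtures of $K$ GΓDs, each of which shares its first $4K-1$ log-cumulants with a different mixture of $K$ GΓDs.*

The first assertion is Theorem 2 with $n=4K-1$. The second is proved in Appendix C.

Theorem 3 excludes a null set of mixtures, and it does not allow the competitor extra components. With polynomially many log-cumulants we can allow extra components and confine all exceptions to finitely many shapes.

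**Theorem 4.** *For every $K_0$ there is a finite set $E\subset(0,\infty)$ with the following property. Let two GΓD mixtures have at most $K_0$ components each and the same first $160K_0^5$ log-cumulants. If no component of the first mixture has its shape $\kappa$ in $E$, then the mixtures are equal.*

The proof is in Appendix D. The weights, powers and scales of both mixtures are arbitrary, as are the shapes of the second. Components may be arbitrarily close to each other.

## 3. MoLC ESTIMATION OF MIXTURES FOR SUPERVISED CLASSIFICATION

Suppose $N$ independent training amplitudes are available for a thematic class. Fix $d$, and let $\hat k$ be the vector of the first $d$ cumulants of the empirical law of the log-amplitudes. Consider all models on the SAR dictionary with fewer than $d$ parameters. For a mixture $\omega$ in one of them, let $k(\omega)$ be its first $d$ log-cumulants and $n(\omega)$ its number of parameters. Let $\hat\omega_N$ be a measurable choice of mixture that minimizes

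$$\|k(\omega)-\hat k\|^2+n(\omega)N^{-1/2} \tag{1}$$

to within $N^{-2}$. The search is not confined to a compact set.

**Theorem 5.** *For almost every true mixture $\omega^*$ in any of these models, the following holds. With probability one, $\hat\omega_N$ has the correct number of components and the correct families for all large $N$, and $\hat\omega_N\to\omega^*$ after relabeling. Moreover, $\sqrt N(\hat\omega_N-\omega^*)$ converges in law to a centered normal vector.*

The proof is in Appendix E. If every class satisfies the theorem, Scheffé's lemma shows that the estimated class pdfs converge in $L^1$. With known class priors, the risk of the pixelwise plug-in classifier therefore converges to the Bayes risk.

## 4. CONCLUSIONS

MoLC extends from single SAR laws to almost all of their mixtures at the cost of one additional log-cumulant. Among mixtures with no more parameters, the same statistics also determine the number and the families of the components. For GΓD mixtures with $K\ge2$ the additional log-cumulant is necessary. Outside finitely many shapes, polynomially many log-cumulants suffice even when the number of GΓD components is overestimated.

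Several questions remain. We do not identify the set $E$ of Theorem 4, which may be empty, and we do not claim that the exponent 5 is optimal. Theorem 5 is asymptotic and concerns a global minimizer of (1). It provides neither a fast algorithm nor a guarantee for the stochastic EM iteration of [1].

## APPENDIX A. PROOF OF THEOREM 1

Put $d_i=p_i+1$ and $d=\sum_i d_i=n+1$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$. The $i$th component defines $v_i(\theta_i)\in\mathcal P^*$ by $Q\mapsto\mathbb E\,Q(Y)$. Let $T_i$ be the span of $v_i$ and its $p_i$ first partial derivatives. We call $\theta=(\theta_1,\dots,\theta_K)$ *good* if two conditions hold.

(G1) The $d$ generators of $T_1,\dots,T_K$ are linearly independent on polynomials of degree less than $d$. There is then a unique monic $P_\theta$ of degree $d$ annihilated by all $T_i$.

(G2) For each $i$, the critical point $\theta_i$ of the function $\vartheta\mapsto v_i(\vartheta)(P_\theta)$ is nondegenerate.

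For $K=1$ these are conditions (i) and (ii). Indeed, (G1) says that the Jacobian of $(\mu_1,\dots,\mu_p)$ is nonzero, and in these coordinates the function in (G2) is $\mu_{p+1}$ plus an affine function. Translating the polynomial shows that for $K=1$ goodness does not depend on $t$.

**Lemma 1.** *The good $\theta$ form an open set of full measure.*

*Proof.* Let $\Delta$ be the determinant in (G1). By Cramer's rule, $\Delta P_\theta$ has analytic coefficients. Goodness is thus the nonvanishing of one analytic function on a connected set, and it suffices to find one good point.

Choose $\beta_i$ such that $(0,\beta_i)$ is good for the $i$th family alone, and let $P_i$ be the corresponding monic polynomial of degree $d_i$. Put $t_i=i\rho$ with $\rho\to\infty$, and define

$$\Pi(y)=\prod_{j=1}^K(y/\rho-j)^{d_j},\qquad e_{im}(y)=\frac{\Pi(y)}{(y-t_i)^m},\quad 1\le m\le d_i.$$

The $e_{im}$ are $d$ polynomials of degree less than $d$. Let $c_j=\prod_{l\ne j}(j-l)^{d_l}$ and $(S_jQ)(u)=c_j^{-1}\rho^{d_j}Q(t_j+u)$. Coefficientwise,

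$$S_j\Pi\to u^{d_j},\qquad S_je_{jm}\to u^{d_j-m},\qquad S_je_{im}\to0\quad(i\ne j). \tag{2}$$

Applying $v_j$ or any of its derivatives at $(t_j,\beta_j)$ to $Q(y)$ gives the same result as applying it at $(0,\beta_j)$ to $Q(t_j+u)$.

Consider the linear equations for $\gamma$ stating that every $T_j$ annihilates $P=\Pi+\sum\gamma_{im}e_{im}$. Multiply those for $T_j$ by $c_j^{-1}\rho^{d_j}$. By (2), the system converges to a block diagonal system whose $j$th block is the invertible system defining $P_j$. Hence (G1) holds for large $\rho$, and $S_jP\to P_j$. The polynomial $P$ is a nonzero multiple of $P_\theta$. After rescaling, the Hessians in (G2) therefore converge to the nonsingular Hessians of the single families. ∎

We now allow arbitrary positive weights $a_i$ and put

$$\Phi(a,\theta)=\sum_i a_iv_i(\theta_i).$$

This maps an open subset of $\mathbb R^d$ into $\mathcal P^*\cong\mathbb R^{d+1}$. When $\theta$ is good, (G1) shows that the first $d$ coordinates of $\Phi$, namely its values on $1,y,\dots,y^{d-1}$, form a local diffeomorphism. By homogeneity in $a$, this proves (a). It also suffices to prove (b) for almost every $(a,\theta)$.

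**Reduction to a local identity.** There are finitely many competing models. Fix one and mark its objects with primes. If $n'<n$, the image of $\Phi'$ has zero $d$-dimensional Hausdorff measure. If $n'=n$, the same holds for the image of the points where $\theta'$ is not good. Since $\Phi$ is an immersion on an open set of full measure, the preimages of these sets are null. We may therefore assume that $n'=n$ and that both $\theta$ and $\theta'$ are good.

Cover the two good sets by countably many charts, each mapped diffeomorphically onto a ball by the first $d$ coordinates. On each ball the last coordinate is an analytic function. On the intersection of two balls, two such functions agree either identically or only on a null set. After another null set is discarded, every coincidence $\Phi(a,\theta)=\Phi'(a',\theta')$ thus extends to an analytic local diffeomorphism $(a,\theta)\mapsto(a',\theta')$ satisfying

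$$\sum_j a_jv_j(\theta_j)=\sum_i a_i'v_i'(\theta_i'). \tag{3}$$

**Matching the components.** The two sides of (3) parametrize the same hypersurface. Its tangent space is $\sum T_j=\sum T_i'$, so $P_\theta=P'_{\theta'}$.

Fix $\theta$ and vary $a$. The polynomial $P_\theta$ does not change. By (G2), $\theta_i'$ is an isolated critical point of the fixed function $\vartheta\mapsto v_i'(\vartheta)(P_\theta)$, so it does not change either. Thus locally $\theta'$ depends on $\theta$ alone.

Varying $a$ in (3) now shows that each $v_j$ lies in the span of the $v_i'$. By symmetry the two spans are the same space $V$. Both lists are independent, so $K'=K$, and

$$v_i'=\sum_j c_{ij}(\theta)\,v_j \tag{4}$$

with an invertible analytic matrix $(c_{ij})$.

Denote images in $\mathcal P^*/V$ by bars. Differentiating (4) with respect to $\theta_j$ gives $\bar T_j\subset\bar T_i'$ whenever $c_{ij}\ne0$. By (G1), $\bar T_j$ has dimension $p_j\ge1$, and the $\bar T_i'$ are independent subspaces of dimensions $p_i'$. Each column of $(c_{ij})$ therefore has exactly one nonzero entry. Evaluating (4) on the polynomial $1$ shows that each row sums to one, so $(c_{ij})$ is a permutation matrix.

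After reordering, $v_i'=v_i$, and (3) gives $a_i'=a_i$. Finally, $p_i\le p_i'$ and $\sum p_i=\sum p_i'$, so $p_i=p_i'$. ∎

## APPENDIX B. PROOF OF THEOREM 2

Hölder's theorem [16] states that $\Gamma$ satisfies no algebraic differential equation. Consequently $\psi',\psi'',\dots$ are algebraically independent over $\mathbb C$. The same holds jointly for their values at two independent variables $L$ and $M$.

We also use, for $m\ge1$,

$$I_m(\kappa)=|\psi^{(m)}(\kappa)|=\int_0^\infty\frac{u^me^{-\kappa u}}{1-e^{-u}}\,du=m!\sum_{l\ge0}(\kappa+l)^{-m-1}. \tag{5}$$

Here $I_m'=-I_{m+1}$, and $I_1$ is a decreasing bijection of $(0,\infty)$ onto itself. Define $g_3$ and $g_4$ by $I_2=g_3(I_1)$ and $I_3=g_4(I_1)$. Their derivatives are $I_3/I_2$ and $I_4/I_2$. These ratios strictly decrease in $\kappa$, because the integral in (5) is strictly log-convex in $m$. So $g_3$ and $g_4$ are positive, increasing and strictly convex.

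**Regularity for $p=2$.** In these four families $(k_1,k_2)$ is a global coordinate system, and $k_3=g(k_2)$. Thus

$$\mu_3=g(\mu_2-\mu_1^2)+3\mu_1\mu_2-2\mu_1^3 .$$

At $\mu_1=0$ the Hessian has determinant $-9-2g'g''$. For the Nakagami family $g(x)=-g_3(4x)/8$. For the other three, $g(x)=A+Bx^{3/2}$ with constants $A,B$. In each case $g'g''\ge0$, so the determinant is nonzero.

**Regularity for $p=3$.** Let $C(s)=\sum_{j\ge1}k_js^j/j!$. To a polynomial $P$ of degree at most 4 associate the functional on power series

$$\Lambda(q)=P(\partial_s)\big(e^{C}q\big)\big|_{s=0}.$$

The values $\Lambda_j=\Lambda(s^j)$, $0\le j\le4$, can be prescribed freely, and $\Lambda(s^j)=0$ for $j>4$. The degree of $P$ is 4 exactly when $\Lambda_4\ne0$. The parameter derivatives of $\mathbb E\,P(Y)$ are $\Lambda(\partial_aC)$, and its Hessian is

$$H_{ab}=\Lambda(\partial_a\partial_bC+\partial_aC\,\partial_bC).$$

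Take $\Lambda_0=\Lambda_1=0$. For each of the two parameters $a$ other than $t$, form the vector of coefficients of $s^2,s^3,s^4$ in $\partial_aC$. Let $(\Lambda_2,\Lambda_3,\Lambda_4)$ be the cross product of these two vectors. Then $T$ annihilates $P$, and $\Lambda_4$ is a nonzero constant times the Jacobian of $(k_1,k_2,k_3)$. By the case $K=1$ of (G1) and (G2), it suffices to show that $\Lambda_4\det H\not\equiv0$. By Hölder's theorem we may treat the polygamma values as indeterminates.

For the K-root and Fisher families, $\Lambda_2$ and $\Lambda_4$ are nonzero polynomials in the values of $\psi'',\psi''',\psi^{(4)}$. The values $\psi^{(5)}(L)$ and $\psi^{(5)}(M)$ occur only in $H_{LL}$ and $H_{MM}$ respectively. The coefficient of their product in $\det H$ is a nonzero multiple of $\Lambda_4^2H_{tt}=\Lambda_4^2\Lambda_2$, which is not zero.

For the GΓD take $h=1$ and put $q(s)=\psi(\kappa+s)-\psi(\kappa)=\sum_{j\ge1}q_js^j$. Then

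$$\partial_hC=sq,\qquad \partial_h^2C=s^2q',\qquad \partial_\kappa C=q-q_1s.$$

The value $\psi^{(5)}(\kappa)$ occurs only in $H_{\kappa\kappa}$. Its coefficient in $\det H$ is

$$\frac{\Lambda_4}{24}\Big[\Lambda(s^2)\,\Lambda(s^2q'+s^2q^2)-\Lambda(s^2q)^2\Big].$$

This is a polynomial in $q_1,\dots,q_4$. At $q=s+s^2$ we have $(\Lambda_2,\Lambda_3,\Lambda_4)=(0,0,\pm1)$ and the bracket equals $-1$, so the polynomial is not zero.

Theorem 1 now applies. It remains to show that almost every member of a family is determined by $k_1,\dots,k_{p+1}$ among all families with the same $p$.

**Single components with $p=2$.** Within each family $(k_1,k_2)$ determines the law. As $x\to\infty$, the ratio $g(x)/x^{3/2}$ tends to $0,-c,-2,c$ in the order of Table 1, where $c=2\zeta(3)/\zeta(2)^{3/2}\approx1.14$. The four functions $g$ are thus distinct analytic functions on half-lines. Any two agree at only countably many points.

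**Single components with $p=3$.** For the GΓD, $-k_3/k_2^{3/2}=I_2/I_1^{3/2}$. This has a negative derivative, because the Cauchy–Schwarz inequality for the series in (5) gives $2I_1I_3>3I_2^2$. So $(k_1,k_2,k_3)$ is a global coordinate system.

For the other two families put $x=I_1(L)$ and $x'=I_1(M)$. Then

$$4k_2=x+x',\qquad -8k_3=g_3(x)\pm g_3(x'),\qquad 16k_4=g_4(x)+g_4(x'),$$

with the plus sign for K-root and the minus sign for Fisher. The first two equations determine $\{x,x'\}$ for K-root, by strict convexity. They determine $(x,x')$ for Fisher, by monotonicity.

Suppose a K-root pair $(x,x')$ and a Fisher pair $(z,z')$ give the same $k_2,k_3$. Then $g_3(z)=g_3(x)+g_3(x')+g_3(z')$, so $z>\max(x,x')$. Since $z+z'=x+x'$ and $g_4$ is strictly convex, the Fisher law has the larger $k_4$.

Finally, suppose the GΓD family and one of these two families share $k_1,\dots,k_4$ on a set of positive measure in either parameter space. The matching GΓD parameters depend smoothly on $(t,L,M)$, so in both cases the set has positive measure in $(t,L,M)$. For the GΓD, $k_4/k_2^2$ is an analytic function of $k_3/k_2^{3/2}$. These two ratios are therefore functionally dependent on an open set of pairs $(L,M)$. On that set the determinant with rows

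$$(2k_2,3k_3,4k_4),\qquad \partial_L(k_2,k_3,k_4),\qquad \partial_M(k_2,k_3,k_4)$$

vanishes. The coefficient of $\psi'(L)$ in this determinant is a nonzero multiple of $\Lambda_2$, which contradicts Hölder's theorem. ∎

## APPENDIX C. PROOF OF THEOREM 3

With $x=e^y$, the density of $Y$ for a GΓD mixture with unnormalized weights is

$$f(y)=\sum_{i=1}^Kc_i\,x^{a_i}\exp(-b_ix^{\nu_i}).$$

The $4K$ positive numbers $c_i,a_i,b_i,\nu_i$ are coordinates on such mixtures. Let $\Psi$ be the analytic map sending them to $\int y^jf(y)\,dy$, $0\le j<4K$. Take the base point

$$c_i=b_i=\nu_i=1,\qquad a_1=1,\qquad a_2=2,\qquad a_i=2i\quad(i\ge3),$$

with density $f_0$ and image $\Psi_0$.

For small $\eta$ put $\beta=\eta^2B$ and $\varepsilon=\eta^3D$. Perturb the first two components by setting

$$b_1=1-\beta,\qquad \nu_1=1-\varepsilon,$$

$$c_2=1-\beta,\qquad a_2=2-\varepsilon,\qquad b_2=1+\frac{\beta^2}{2(1-\beta)},\qquad \nu_2=1+\beta\varepsilon .$$

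After division by $xe^{-x}$, and up to $O(\eta^7)$, the first two terms of $f$ are

$$1+\beta x+(1-\beta)\varepsilon xy+\tfrac12\beta^2x^2+\beta\varepsilon x^2y-\tfrac12\varepsilon^2xy^2+\tfrac12\varepsilon^2x^2y^2+\tfrac16\beta^3x^3$$

and

$$(1-\beta)x-(1-\beta)\varepsilon xy-\tfrac12\beta^2x^2-\beta\varepsilon x^2y+\tfrac12\varepsilon^2xy^2 .$$

Their sum is $1+x+\frac16\beta^3x^3+\frac12\varepsilon^2x^2y^2$.

Now add $\eta^6\xi$, with $\xi\in\mathbb R^{4K-2}$, to the parameters other than $b_1$ and $\nu_1$. This gives

$$f=f_0+\eta^6e^{-x}\Big[\tfrac16B^3x^4+\tfrac12D^2x^3y^2+\sum_l\xi_lw_l\Big]+O(\eta^7). \tag{6}$$

Up to sign, the $w_l$ are the functions $x^m$ and $x^my$ for $m\in\{1,2,3\}\cup\{6,7,\dots,2K+1\}$.

The $4K$ functions in the bracket form a basis of solutions of a differential equation in $y$ with constant coefficients and real characteristic roots. By Rolle's theorem, a nonzero combination of them has at most $4K-1$ real zeros. It therefore changes sign at the same points as some polynomial of degree less than $4K$. After multiplication by $e^{-x}$, it cannot be orthogonal to all such polynomials.

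Integrating (6), we find that $\eta^{-6}(\Psi-\Psi_0)$ extends analytically to $\eta=0$, where it equals $A(B^3,D^2,\xi)$ with $A$ an invertible linear map. This limit takes the same value at the two nonsingular points $(B,D,\xi)=(1,\pm1,0)$.

For small $\eta>0$ the variables $(B,D,\xi)$ are local coordinates. By the implicit function theorem, $\Psi$ has two nonsingular points with the same image, one with $\nu_1<1$ and one with $\nu_1>1$. They are not relabelings of each other, because the $a_i$ stay near distinct values. Small neighborhoods of the two points map onto the same open set. Dividing by the common total mass $\int f$ finishes the proof. ∎

## APPENDIX D. PROOF OF THEOREM 4

By [17], the exponential function and the restriction of $\Gamma$ to $(0,\infty)$ are definable in an o-minimal expansion of the real field. So are the polygamma functions, and all sets obtained from these functions by algebraic operations and quantifiers. In particular, such a subset of $\mathbb R$ is finite if it is countable [18].

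In this appendix $t=\ln\sigma$ and $h=1/\nu$. For a GΓD, $\mathbb E R^s$ is then a positive multiple of $e^{ts}\Gamma(\kappa+hs)$. We study sums

$$F(s)=\sum_{i=1}^J\varphi_i(s),\qquad \varphi_i(s)=c_ie^{t_is}\Gamma(\kappa_i+h_is), \tag{7}$$

with real $c_i\ne0$, positive $h_i,\kappa_i$, and pairwise distinct triples $(t_i,h_i,\kappa_i)$.

**Lemma 2.** *A sum (7) with $J\ge1$ satisfies no nontrivial linear differential equation with polynomial coefficients.*

*Proof.* A meromorphic solution of such an equation has finitely many poles. Consider

$$f(y)=\sum_i c_i\nu_i\exp\big(\kappa_i\nu_i(y-t_i)-e^{\nu_i(y-t_i)}\big)=\sum_\lambda A_\lambda e^{\lambda y}.$$

The series converges absolutely, and $\lambda$ runs over the numbers $\nu_i(\kappa_i+l)$ with integer $l\ge0$. The poles of $F$ are simple, and its residue at $-\lambda$ is $A_\lambda$. If there were finitely many poles, $f$ would be a finite sum of real exponentials. Since $f$ decays faster than every exponential as $y\to+\infty$, it would vanish identically. But the absolute ratio of any two of its $J$ terms tends to $0$ or $\infty$ as $y\to+\infty$, so one term dominates and $f\not\equiv0$. ∎

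**Lemma 3.** *Let $J\ge2$ and $d=4J^5+2J^2$. Suppose the parameters in (7) depend analytically on $\tau$ in an interval, and $F=O(s^d)$ at $s=0$ for every $\tau$. Then every $\kappa_i$ is constant.*

*Proof.* Suppose that $\kappa_1$ is not constant. Primes will denote derivatives in $\tau$.

*Step 1: differential operators.* Let $\mathbb K$ be the fraction field of the real-analytic functions of $\tau$. Let $W$ be the algebra of operators that are polynomials in $s$ and $\partial=\partial/\partial s$ with coefficients in $\mathbb K$. This Weyl algebra is an Ore domain, so it has a skew field of fractions $\mathbb F$. The order in $\partial$ and the degree in $s$ are additive under products, and both extend to $\mathbb F$.

Direct differentiation gives $\varphi_i'=\ell_i\varphi_i$, where

$$\ell_i=\frac{c_i'}{c_i}+t_i's+\frac{\kappa_i'+h_i's}{h_i}\,(\partial-t_i)\in W. \tag{8}$$

For a row $z\in\mathbb F^J$ define $\nabla z$ by $(\nabla z)_i=z_i'+z_i\ell_i$. Then $\nabla(wz)=w'z+w\nabla z$ for $w\in\mathbb F$. Put $b_0=(1,\dots,1)$ and $b_r=\nabla^rb_0$. The entries of $b_r$ lie in $W$ and have order and degree at most $r$. Moreover,

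$$\sum_i(b_r)_i\,\varphi_i=\partial_\tau^rF=O(s^d). \tag{9}$$

Let $m\le J$ be the first index for which $b_m$ lies in the left $\mathbb F$-span $\mathcal R$ of $b_0,\dots,b_{m-1}$. Then $\mathcal R$ has dimension $m$ and is stable under $\nabla$.

*Step 2: splitting into classes.* Call $i$ and $j$ equivalent if $\ell_i-\ell_j\in\mathbb K$. Take a basis of $\mathcal R$ in reduced row echelon form, and let $z$ be the row with pivot $z_j=1$. The row $\nabla z-\ell_jz$ belongs to $\mathcal R$ and vanishes in every pivot column, so it is zero. Hence, for all $i$,

$$(\ell_j-\ell_i)\,z_i=z_i'+[z_i,\ell_i]. \tag{10}$$

The operator $\ell_i$ has order and degree at most one. So the derivation $\delta w=w'+[w,\ell_i]$ raises neither the order nor the degree on $W$. The formula

$$\delta(a^{-1}b)=a^{-1}\delta b-a^{-1}(\delta a)a^{-1}b$$

extends this property to $\mathbb F$. If $z_i\ne0$, equation (10) therefore forces $\ell_j-\ell_i$ to have order and degree at most zero, that is, to lie in $\mathbb K$.

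Each basis row is thus supported in a single equivalence class. Consequently $\mathcal R$ is stable under projection onto the coordinates of any class. Let $\mathcal C$ be the class of the index 1. Projecting $b_0$ shows that the indicator row $\mathbf 1_{\mathcal C}$ lies in $\mathcal R$.

*Step 3: bounding the degrees.* Put $Q=2J^2$. We seek $U,U_0,\dots,U_{m-1}\in W$, of order and degree less than $Q$, such that

$$U\mathbf 1_{\mathcal C}=\sum_{r<m}U_rb_r .$$

Both sides lie in $\mathcal R$, so it suffices to impose equality in the $m$ pivot columns. This gives at most $m(Q+J-1)^2$ homogeneous linear equations over $\mathbb K$ in $(m+1)Q^2$ unknowns. Since

$$\Big(1+\frac{J-1}{2J^2}\Big)^2<1+\frac1J\le1+\frac1m,$$

there is a nonzero solution. The $b_r$ are independent, so $U\ne0$. Writing $F_{\mathcal C}=\sum_{i\in\mathcal C}\varphi_i$, we obtain from (9)

$$UF_{\mathcal C}=O(s^{d-Q})=O(s^{JQ^2}). \tag{11}$$

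*Step 4: a moving zero.* For $i\in\mathcal C$, the coefficients of $s\partial$, $\partial$ and $s$ in (8) agree with those for $i=1$. Integrating these three equalities in turn gives

$$h_i=\lambda_ih_1,\qquad \kappa_i=\lambda_i\kappa_1+\gamma_i,\qquad t_i=t_1+\rho_ih_1,$$

with constants $\lambda_i,\gamma_i,\rho_i$. Put $u=\kappa_1+h_1s$. Up to a factor depending only on $\tau$, the function $e^{-t_1s}\varphi_i$ equals

$$G_i(u)=e^{\rho_iu}\Gamma(\lambda_iu+\gamma_i),$$

and $G_i$ does not depend on $\tau$.

Discard the countably many $\tau$ at which a coefficient of $U$ or of some $U_r$ has a pole, or at which $U$ vanishes. For each remaining $\tau$, the function $e^{-t_1s}UF_{\mathcal C}$, written in the variable $u$, lies in the fixed space

$$\mathcal E=\operatorname{span}_{\mathbb R}\{u^aG_i^{(b)}(u):\ 0\le a,b<Q,\ i\in\mathcal C\}.$$

This space has dimension at most $JQ^2$. By (11), our function vanishes at $u=\kappa_1(\tau)$ to order at least $\dim\mathcal E$.

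The Wronskian of a basis of $\mathcal E$ is a nonzero meromorphic function. Since $\kappa_1$ is not constant, we can choose a remaining $\tau$ for which the Wronskian is nonzero at $\kappa_1(\tau)$. For this $\tau$ we conclude that $UF_{\mathcal C}\equiv0$, contrary to Lemma 2. ∎

Let $Z_J$ be the set of parameters in (7) for which $F=O(s^{4J^5+2J^2})$. It is an analytic subset of an open set, hence a countable union of connected analytic submanifolds. By Lemma 3, each $\kappa_i$ is constant on each submanifold. The set $E_J$ of shapes occurring in $Z_J$ is therefore countable. It is also definable, so it is finite. Put $E=\bigcup_{2\le J\le2K_0}E_J$.

Suppose the two mixtures in Theorem 4 differ. After equal components are combined, the difference of their transforms $\mathbb E R^s$ is a sum (7) with $2\le J\le2K_0$. Since

$$4J^5+2J^2\le5J^5\le160K_0^5,$$

all its shapes lie in $E$. Every component of the first mixture has therefore cancelled, and all remaining coefficients have the same sign. This contradicts $F(0)=0$. ∎

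## APPENDIX E. PROOF OF THEOREM 5

Let $n=n(\omega^*)$. The law of the iterated logarithm gives $\|\hat k-k(\omega^*)\|^2=o(N^{-1/2})$ almost surely. Comparing (1) at $\hat\omega_N$ and at $\omega^*$ shows that eventually $n(\hat\omega_N)\le n$, and that $k(\hat\omega_N)\to k(\omega^*)$.

We next rule out escape to the boundary. Fix a model with $n'\le n$ parameters. Let $A\subset\mathbb R^{n+1}$ be the set of limits of $(k_1,\dots,k_{n+1})$ along sequences that leave every compact subset of its parameter space. Map this parameter space onto a bounded open set by a semialgebraic homeomorphism. Then $A$ lies in a projection of the frontier of the graph of $(k_1,\dots,k_{n+1})$, where the frontier of a set is its closure minus the set.

The graph is definable in the structure of Appendix D.  In an o-minimal structure the frontier of a nonempty definable set has smaller dimension than the set [18]. So $A$ has dimension less than $n$, and hence zero $n$-dimensional Hausdorff measure. By Theorem 1(a), the log-cumulants of almost every $\omega^*$ avoid $A$, for each of the finitely many models.

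For such $\omega^*$ the sequence $\hat\omega_N$ eventually stays in compact subsets of these models. Each limit point has the same first $n+1$ log-cumulants as $\omega^*$. By Theorem 2 it is a relabeling of $\omega^*$. This proves correct model selection and strong consistency.

Let $D$ be the Jacobian of $k$ at $\omega^*$, which has full column rank by Theorem 1(a). Once the model is correct, (1) gives $\|k(\hat\omega_N)-k(\omega^*)\|=O_P(N^{-1/2})$, and hence $\hat\omega_N-\omega^*=O_P(N^{-1/2})$. Linearizing the least squares criterion yields

$$\sqrt N(\hat\omega_N-\omega^*)=(D^{\mathsf T}D)^{-1}D^{\mathsf T}\sqrt N\big(\hat k-k(\omega^*)\big)+o_P(1).$$

The sample log-cumulants are polynomials in the sample log-moments, so the central limit theorem completes the proof. ∎
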